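# Audited Conformal Risk Training: Exact Risk Control for Any Training Algorithm with a Logarithmic Holdout

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal risk control gives a finite-sample guarantee by tuning one monotone parameter on fresh data. A model trained end-to-end under a risk constraint must therefore be recalibrated before it is deployed. We show that this step can be replaced. We turn *any* training algorithm into a rule that satisfies any number of bounded expected-loss or optimized certainty-equivalent constraints in finite samples. The rule needs only exchangeability and a conservative fallback, with no monotonicity, convexity or stability assumption. It reruns the algorithm on subsamples to detect overfitting, and it falls back in proportion to what it detects. If $s$ points are withheld from training, the overhead beyond the algorithm's own overfitting is exponentially small in $s$, whereas the usual conformal correction is of order $1/s$. We determine the minimax overhead exactly. We also show that the charge for overfitting can be brought within a factor $1+\eta$ of the unavoidable one, for every algorithm and distribution. Finally, we solve the strongly convex end-to-end risk control problem with several constraints. The constraints hold exactly, and the excess cost is $O(1/N)$, in any dimension, for almost every choice of risk levels.

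## 1 Introduction

We ask when a model that was trained to satisfy a risk constraint can be deployed as it stands. A tumor segmentation model, for instance, may be trained to minimize false positives subject to bounds on its false negative rate in several patient groups. The bounds hold on the training data by construction, but overfitting may break them for the next patient.

Conformal risk control (CRC) [2] restores the guarantee by adjusting a scalar parameter on a separate calibration set. Yeh, Christianson, Wierman and Yue [1] extended CRC to optimized certainty-equivalent (OCE) risks such as the conditional value-at-risk (CVaR). They also posed the *end-to-end optimal risk control problem*, in which expected cost is minimized over the whole model subject to a risk constraint. Their method anticipates calibration during training, but its guarantee still comes from a final post-hoc step. That step needs a monotone loss, a single parameter and fresh data, and it carries no guarantee on the cost.

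We introduce *audited risk training*, which obtains the guarantee from the training algorithm itself. Our contributions are the following.

1. First, we prove exact risk control for every training algorithm and every countable family of bounded losses (Theorem 1). At risk level $\alpha$, an overhead of $\epsilon$ requires withholding $O(\alpha^{-1}\log(1/(\alpha\epsilon)))$ points. For algorithms that enforce the constraints on their training data, $O(1/\alpha)$ training runs suffice in expectation.

2. Second, we prove optimality in two senses. The risk given up can nearly match what any valid modification of the algorithm must give up (Theorem 2). The logarithmic holdout is necessary, and we find the exact finite-sample tradeoff (Theorem 3).

3. Finally, we solve the strongly convex end-to-end problem with exact risk control and excess cost $O(1/N)$ at almost every level (Theorem 4). With two constraints, training followed by CRC along a monotone path can lose order $N^{-1/2}$, however the path is trained (Proposition 1).

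**Related work.** The closest result is due to Angelopoulos [3]. He shows that a symmetric algorithm controls risk up to a stability parameter $\beta$, for non-monotone losses and multidimensional parameters. Exact control then requires a valid bound on $\beta$. He estimates $\beta$ by the bootstrap and leaves the validity of that step for further study. Theorem 1 needs no bound on $\beta$. Bai and Ramdas [4] characterize validity through leave-one-out losses, and they improve an already valid rule by ranging over all possible test points. We use the same characterization, but we start from a possibly invalid rule and use only observed points. Joshi et al. [5] control several risks with a structured sequence of thresholds. Feldman, Giesecke and Weber [6] determine which risk measures admit plug-in calibration.

For prediction sets, full conformal prediction [7] avoids splitting by refitting for every candidate label. The jackknife+ [8] and rolling conformal prediction [9] avoid it at the price of a factor two in worst-case miscoverage. Cohen et al. [10] study a cross-validated form of CRC. Learn then Test [11] handles non-monotone losses with high probability, using fresh data. Black-box *tests* of stability or performance have little power unless the data far exceed the training size [12, 13]. This is consistent with our results, because we control the risk of the final rule and never certify the original algorithm.

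Several ingredients are borrowed. Checking an output and otherwise returning a default is the pattern of propose-test-release [14]. The replace-one expression for the generalization gap is standard [15, 16]. Our geometric number of trials is the two-coin Bernoulli factory [17]. Stabilizing an optimizer by a random linear term, and analyzing it through the smoothed value function, comes from follow-the-perturbed-leader [18, 19].

**Outline.** Section 2 gives the setting. Section 3 presents the method, Section 4 its optimality, and Section 5 the end-to-end problem. Section 6 concludes. Proofs are in Appendix A.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $[x]_+=\max\{x,0\}$, and $\mathbb E[X]_+$ means $\mathbb E\max\{X,0\}$. For a vector $w$, $\bar w$ is the mean of its entries and $\bar w_H$ is the mean of those indexed by $H$. All maps are assumed measurable.

## 2 Preliminaries and Background on Risk Control

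We observe $D=(Z_1,\dots,Z_N)$ and choose a decision $\theta\in\Theta$ for an unseen point $Z_{N+1}$. The decision includes the model and any thresholds.

**Assumption 1.** The points $Z_1,\dots,Z_{N+1}\in\mathcal Z$ are exchangeable. The losses $L^j:\Theta\times\mathcal Z\to[0,1]$ are indexed by a finite or countable set.

**Definition 1.** A possibly randomized rule $\hat\theta=\hat\theta(D)$ is *valid at level* $\alpha$ if, under every exchangeable law,
$$\mathbb E\,L^j(\hat\theta,Z_{N+1})\le\alpha\qquad\text{for all } j.$$

We fix $\alpha\in(0,1)$. Different levels $\alpha_j\ge\alpha$ are handled by replacing $L^j$ with $(\alpha/\alpha_j)L^j$.

This definition covers OCE risks through the transformation of [1]. If $R[X]=\inf_t\{t+\mathbb E\phi(X-t)\}$, it suffices to control the mean of $t+\phi(X-t)$ for a fixed $t$. For example, to ensure $\mathrm{CVaR}^\delta[X]\le\alpha_0$ when $X\le B$ and $t<\alpha_0<B$, take
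$$L=\frac{[X-t]_+}{B-t},\qquad \alpha=\frac{(1-\delta)(\alpha_0-t)}{B-t}.$$
We keep $t$ fixed, since optimizing it on the data can destroy the OCE guarantee [6].

**Assumption 2.** A *fallback* rule $\mathcal F$ is valid at level $\alpha-\Delta$, for some $\Delta\in(0,\alpha]$.

The main case is a *safe* fallback: a fixed decision $\theta_0$ with $L^j(\theta_0,\cdot)=0$ for all $j$, so that $\Delta=\alpha$. In the applications of [1], this means flagging every pixel or leaving the battery idle. Where ordinary CRC applies, running it at a stricter level gives a milder fallback.

Let $\mathcal A$ be any training algorithm that takes $n=N-s$ points, where $s\ge1$. It may be randomized and may depend on the order of its input. For a list $U=(z_1,\dots,z_{n+1})$, define the leave-one-out risk and the *overshoot* by
$$\mathrm{CV}^j(U)=\mathbb E\,L^j\big(\mathcal A(z_{\pi(1)},\dots,z_{\pi(n)}),\,z_{\pi(n+1)}\big),\qquad \operatorname{ov}(U)=\sup_j\,[\mathrm{CV}^j(U)-\alpha]_+ .$$
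The expectation is over a uniform permutation $\pi$ and the seed of $\mathcal A$.

Every exchangeable law is a mixture of uniformly random orderings of fixed lists. Hence $\mathcal A$ is valid if and only if its overshoot vanishes on every list [4, Lemma 3.1]. We cannot check this on the list that matters, because that list contains the test point. The next section shows that checking other lists is enough.

## 3 Risk Control for Arbitrary Training Algorithms

**Definition 2.** An *audit* of $\mathcal A$ is a possibly randomized map $g:\mathcal Z^{n+1}\to[0,1]$ such that, for every list $U$, the mean of $g$ on a uniformly random ordering of $U$ is at least $\operatorname{ov}(U)$.

**Example 1 (exact audit).** Every algorithm has the audit $g=\operatorname{ov}$. If $\mathcal A$ is deterministic and symmetric, it takes $n+1$ training runs.

**Example 2 (swap audit).** Suppose $\mathcal A$ is *feasible on its training data*, meaning that $\mathbb E\frac1n\sum_{z\in T}L^j(\mathcal A(T),z)\le\alpha$ for every fixed list $T$ and every $j$. Given $U$, let $T=(z_1,\dots,z_n)$. Draw $i\in[n]$ uniformly, and let $T'$ be $T$ with $z_i$ replaced by $z_{n+1}$. Train on both lists with the same seed and set
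$$g=\sup_j\,\big[L^j(\mathcal A(T'),z_i)-L^j(\mathcal A(T),z_i)\big]_+ .$$
Under a random ordering, the first loss has mean $\mathrm{CV}^j(U)$ and the second has mean at most $\alpha$. So $g$ is an audit, and it takes two training runs. One may also average several such differences before taking the positive part.

The method has one tuning parameter, the mean number of audits $c>0$. Let $S$ be the average of $s$ independent variables with mean $\Delta$. These take values in $\{0,1\}$ if the fallback is safe, and in $\{-1,1\}$ otherwise. Define
$$\rho=\mathbb E[1-cS]_+,\qquad q=\frac{\rho}{\Delta+\rho}. \tag{1}$$

> **Algorithm 1: Audited risk training**
>
> 1. Draw $K$ from the geometric distribution on $\{0,1,2,\dots\}$ with mean $c$.
> 2. Run the audit on $K$ independent, uniformly random ordered sublists of $D$ of size $n+1$. Call the results $g_1,\dots,g_K$.
> 3. Set $\lambda=(1-q)\prod_{r=1}^K(1-g_r)$.
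> 4. Run $\mathcal A$ on an independent, uniformly random ordered sublist of size $n$. Call the result $\theta_{\mathcal A}$.
> 5. Return $\hat\theta=\theta_{\mathcal A}$ with probability $\lambda$, and $\hat\theta=\mathcal F(D)$ otherwise.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 is valid at level $\alpha$ for every training algorithm, every audit and every $c>0$. The overhead satisfies $q\le\rho/\Delta$, where:*

*(i) for a safe fallback and $c=s$, $\ \rho=(1-\alpha)^s$;*

*(ii) for a safe fallback and $c=2/\alpha$, $\ \rho\le e^{-s\alpha/8}$;*

*(iii) for any other fallback, with $c=2/\Delta$ and $s\Delta^2\ge2$, $\ \rho\le e^{-s\Delta^2/8}$.*

To see why this works, fix all $N+1$ points and regard the identity of the test point as random. An overshoot on a sublist $U$ can be detected whenever the test point is one of the $s$ points outside $U$. Falling back in those cases saves the loss that those points would have suffered. Except for an exponentially small fraction of sublists, the $s$ outside points carry a fair share of the total loss. The savings then pay for the overshoot.

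We make three remarks. First, neither $s$ nor $c$ depends on the number of constraints. Second, for convex losses and a safe fallback, Jensen's inequality lets us return $\lambda\theta_{\mathcal A}+(1-\lambda)\theta_0$ in place of the final coin flip. This is the decision scaling used in [1]. Third, the constants are moderate. For $\alpha=0.1$, case (i) gives $q<0.1\%$ with $s=88$. Standard CRC on $s$ points lowers the working level by $(1-\alpha)/s$, which falls to $0.1\%$ of $\alpha$ only at $s=9000$.

## 4 The Price of Risk Control

Algorithm 1 falls back either because an audit finds a violation or because of the fixed overhead $q$. We show that both charges are needed. Let $\Gamma=\mathbb E\,g(Z_1,\dots,Z_{n+1})$. The algorithm does not need to know $\Gamma$.

**Theorem 2.** *Algorithm 1 falls back with probability at most $q+c\Gamma$.*

*Suppose further that there is one loss, the fallback is safe, and the audit is exact. Then the following hold for every $\mathcal A$ and every exchangeable law.*

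*(i) Every valid rule $\mathcal A'$ on $n$ points, however its seed is coupled to that of $\mathcal A$, satisfies*
$$\mathbb E\big[L(\mathcal A(Z_{1:n}),Z_{n+1})-L(\mathcal A'(Z_{1:n}),Z_{n+1})\big]_+\ \ge\ \Gamma .$$

*(ii) Let $0<\epsilon\le\eta\le1$, $c=(1+\eta/3)/\alpha$ and $s\ge\frac{48}{\eta^2\alpha}\log\frac4{\alpha\epsilon}$. Then*
$$\mathbb E\big[L(\theta_{\mathcal A},Z_{N+1})-L(\hat\theta,Z_{N+1})\big]_+\ \le\ (1+\eta)\Gamma+\epsilon .$$

The rule $\mathcal A'$ may be designed with full knowledge of $\mathcal A$ and of the distribution. With logarithmically many additional points, one black-box procedure nearly matches all such rules.

**Example 3 (removing structural assumptions).** Suppose $\mathcal A$ is valid whenever the data lie in some set $\mathcal Z_0$. For the calibration rule of [1], $\mathcal Z_0$ could contain the points whose loss curves start at zero, are nondecreasing and left-continuous, and lie below a guessed envelope $B(\lambda)$. Then the overshoot vanishes on $\mathcal Z_0^{n+1}$. With the exact audit, Algorithm 1 is valid on all of $\mathcal Z$, and on data from $\mathcal Z_0$ it falls back with probability exactly $q$. The set $\mathcal Z_0$ need not be known.

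**Example 4 (removing the worst-case correction).** Let the loss curves $L_i$ on $[0,1]$ be nondecreasing, left-continuous and zero at $0$. Let $\mathcal A$ return the largest threshold whose training risk is at most $\alpha$, with no correction. Write $\lambda_{-i}$ for the leave-one-out thresholds on $U$, and let $i^*$ index the largest. Then
$$\sum_i L_i(\lambda_{-i})\le\sum_i L_i(\lambda_{-i^*})\le n\alpha+L_{i^*}(\lambda_{-i^*}).$$
Hence $\operatorname{ov}(U)\le\max_iL_i(\lambda_{-i})/(n+1)$. The largest observed loss takes the place of the a priori bound in the CRC correction.

We now turn to the overhead. Call $D$ *clean* if every sublist of size $n+1$ has zero overshoot. Define
$$\rho^*=\max_{0\le m\le n+1}\frac{\binom{N+1-m}{s}}{\binom{N+1}{s}}\Big(\frac m{n+1}-\alpha\Big),\qquad q^*=\frac{\rho^*}{\alpha+\rho^*}.$$

**Theorem 3.** *Suppose the fallback is safe, $s\ge2$, and $s(s+1)\le(1-\alpha)(n+1)$. Then $q^*$ is the minimax overhead on clean data, in the following sense.*

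*(i) For every $\mathcal A$, the following rule is valid: return $\theta_{\mathcal A}$ with probability $1-q^*$ if $D$ is clean, and return $\theta_0$ in all other cases.*

*(ii) Let $\Theta=[0,1]$, $\mathcal Z=\{0,1\}$ and $L(\theta,z)=\theta z$. There are an algorithm $\mathcal A$ and a clean list $D$, with $\mathbb E\theta_{\mathcal A}>0$, such that every valid rule given $D$ in random order satisfies $\mathbb E\hat\theta\le(1-q^*)\,\mathbb E\theta_{\mathcal A}$.*

*Moreover,*
$$\frac{(1-\alpha)^{s+1}}{4(s+1)}\le\rho^*\le(1-\alpha)^s .$$

Thus, for fixed $\alpha$ and sufficiently large $n$, the holdout that is necessary and sufficient for overhead $\epsilon\to0$ is
$$s=(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/(1-\alpha))}.$$
The rule in (i) inspects every sublist. Algorithm 1 attains the same leading constant with $s$ audits on average.

## 5 End-to-End Optimal Risk Control

We return to the problem posed in [1], now with $k$ constraints $L=(L^1,\dots,L^k)$. For $a\in(0,\infty)^k$, let
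$$V(a)=\min\{F(\theta):\ \mathbb E L(\theta,Z)\le a\},\qquad F(\theta)=\mathbb E\,\ell(\theta,Z)+\Psi(\theta),$$
where $\ell$ is a cost and $\Psi$ is a regularizer. The target levels are $a^0\in(0,1)^k$, and we put $\alpha=\min_ja^0_j$.

**Assumption 3.** The data are i.i.d., and $\Theta$ is a closed convex subset of a separable Banach space. The functions $\ell(\cdot,z)\ge0$ and $L^j(\cdot,z)$ are convex and $G$-Lipschitz. The function $\Psi:\Theta\to[0,\infty]$ is lower semicontinuous and $\sigma$-strongly convex. There is a safe decision $\theta_0$ with $\ell(\theta_0,\cdot)+\Psi(\theta_0)\le1$.

No differentiability is required, so the CVaR transformation is allowed. The assumption also covers KL-regularized randomized decisions with arbitrary bounded losses, including discontinuous ones. In that case $\Theta$ is the set of densities with the $L^1$ norm, and the reference measure gives positive mass to a safe decision.

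The training algorithm solves the empirical problem at slightly perturbed levels. Set
$$\kappa=\frac2\alpha,\qquad \beta=\frac1n\Big(1+\frac{2G^2(1+\kappa)}{\sigma}\Big),\qquad b=4k\sqrt\beta .$$
Draw $\xi\in\mathbb R^k$ with independent Laplace coordinates of scale $b$. If $\|\xi\|_\infty>\alpha/2$, return $\theta_0$. Otherwise return
$$\mathcal A(T)=\arg\min_\theta\Big\{\frac1n\sum_{z\in T}\ell(\theta,z)+\Psi(\theta):\ \frac1n\sum_{z\in T}L(\theta,z)\le a^0+\xi\Big\}. \tag{2}$$
Since $\xi$ is symmetric, $\mathcal A$ is feasible on its training data at the levels $a^0$. We apply Algorithm 1 to the rescaled losses $(\alpha/a^0_j)L^j$. We use the swap audit, the fallback $\theta_0$, $c=2/\alpha$ and $s=\lceil(8/\alpha)\log(N/\alpha)\rceil$.

**Theorem 4.** *This rule satisfies $\mathbb E L(\hat\theta,Z_{N+1})\le a^0$ under every exchangeable law. Under Assumption 3, there is a constant $C$, depending only on $k$, $\alpha$ and $G^2/\sigma$, such that the following hold for $N\ge C$.*

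*(i) $\ \mathbb EF(\hat\theta)-V(a^0)\le C/\sqrt N$.*

*(ii) If $V(a^0+x)+V(a^0-x)-2V(a^0)\le\Lambda\|x\|_2^2$ whenever $\|x\|_\infty\le\alpha/2$, then*
$$\mathbb EF(\hat\theta)-V(a^0)\le \frac{C(1+\Lambda)}{N}.$$

*For every distribution, a finite $\Lambda$ exists for Lebesgue-almost every $a^0$.*

The stability of (2) depends on $\Lambda$, which is unknown. The audits adapt to it without estimating it. The rate $1/N$ is optimal even without constraints, since estimating a mean in squared error is a special case. The next result shows that the exceptional levels cannot be removed, and that one-parameter calibration does not achieve the fast rate.

**Proposition 1.**

*(i) Let $\Theta=[0,1]$, $Z\sim\mathrm{Bernoulli}(\alpha)$, $L=\theta z$, $\ell=(1-\theta)/2$ and $\Psi=(1-\theta)^2/2$. Every rule valid at level $\alpha$ has excess cost $\Omega(N^{-1/2})$.*

*(ii) Let $\Theta=[0,1]^2$, let $Z$ be uniform on $\{0,1\}^2$, and let $L^j=\theta_jz_j$, $\ell=0$, $\Psi=\frac12\|\mathbf 1-\theta\|_2^2$ and $a^0=(\frac14,\frac14)$. Train any coordinatewise nondecreasing path in $\Theta$ on part of the data. Then select a point of the path that satisfies the CRC inequalities*
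$$\frac{\theta_j+\sum_i L^j(\theta,Z_i)}{s+1}\le\frac14\qquad(j=1,2)$$
*on the remaining $s$ points. For every choice of $s$, the excess cost is $\Omega(N^{-1/2})$. Theorem 4 gives $O(1/N)$ on this problem.*

In this small example one could calibrate each coordinate separately. Theorem 4 needs no such decoupling of the constraints.

## 6 Conclusion

Given a conservative fallback, exact risk control under exchangeability requires neither a monotone parameter nor a known stability bound. Any training algorithm can be made valid by withholding logarithmically many points and paying for its actual overshoot. Both charges are essentially optimal. For strongly convex problems, this yields exact end-to-end risk control at the optimal rate.

**Limitations and future directions.** Like CRC, our guarantee is marginal. It also averages over the randomness of the algorithm. The losses must be bounded, and the holdout and number of audits grow at least as $1/\alpha$, which is large for extreme tail risks. An algorithm that overfits heavily remains valid but falls back often. We have not measured $\Gamma$ for deep networks. Finally, our lower bounds for valid rules use all exchangeable laws. Whether a constant holdout suffices under i.i.d. sampling alone is a question we leave open.

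## Appendix A. Deferred Proofs

We use Hoeffding's comparison [20, Theorem 4]. It states that a continuous convex function of a sample mean has no larger expectation under sampling without replacement than under sampling with replacement. In particular, the Chernoff bounds hold under either scheme. For the mean $S$ of $s$ draws from $[0,1]$ and $x>0$,
$$\Pr(S\le p-x)\le e^{-sx^2/(2p)}\ \text{ if }\mathbb ES=p,\qquad \Pr(S\ge p+x)\le e^{-sx^2/(2p+x)}\ \text{ if }\mathbb ES\le p. \tag{3}$$

### A.1 Proof of Theorem 1

Fix a loss and drop its index. Put $M=N+1$. By exchangeability, it suffices to treat a uniformly random ordering of a fixed list $z_1,\dots,z_M$. Let $I$ be the index of the test point, which is uniform on $[M]$.

Given $I=i$, the sublists drawn by Algorithm 1 are independent and uniform among the points other than $i$. This holds whatever the order of $D$. Therefore the audits, $\theta_{\mathcal A}$ and $\mathcal F(D)$ are conditionally independent given $I$. Define
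$$u_i=\mathbb E[L(\theta_{\mathcal A},z_i)\mid I=i],\qquad v_i=\mathbb E[L(\mathcal F(D),z_i)\mid I=i],$$
and let $\gamma_i$ be the conditional mean of one audit given $I=i$. Assumption 2 gives $\bar v\le\alpha-\Delta$.

Since $\mathbb Ex^K=1/(1+c(1-x))$ for $x\in[0,1]$, we have $\mathbb E[\lambda\mid I=i]=(1-q)/(1+c\gamma_i)$. Put
$$w_i=\frac{u_i-v_i}{1+c\gamma_i}\in[-1,1],\qquad r=\bar v+\bar w .$$
The risk of Algorithm 1 is then
$$\bar v+(1-q)\bar w=(1-q)r+q\bar v. \tag{4}$$

**An identity for $r$.** Consider an auxiliary experiment. Let $H$ be a uniformly random $s$-subset of $[M]$. Let $U$ list the other $n+1$ points in uniformly random order, and let $g=g(U)$.

The training list of $\theta_{\mathcal A}$, followed by the test point, has the law of $U$. Hence
$$\bar u=\mathbb E\,\mathrm{CV}(U)\le\alpha+\mathbb Eg. \tag{5}$$
Given $i\in H$, the list $U$ is a uniformly random ordered sublist of the points other than $i$. Hence
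$$\gamma_i=\mathbb E[g\mid i\in H]=\frac Ms\,\mathbb E\big[g\,\mathbf 1\{i\in H\}\big].$$
Averaging $u_i-v_i=w_i+c\gamma_iw_i$ over $i$ now gives
$$r=\bar u-c\,\mathbb E[g\,\bar w_H]. \tag{6}$$
By (5), (6) and $0\le g\le1$,
$$r\le\alpha+\mathbb E\big[g\,(1-c\bar w_H)\big]\le\alpha+\mathbb E[1-c\bar w_H]_+ . \tag{7}$$

**Validity.** We claim that $r\le\alpha+\rho$. This is clear if $r\le\alpha$. Otherwise $\bar w=r-\bar v>\Delta$. The function $x\mapsto[1-cx]_+$ is convex and nonincreasing, so none of the following steps decreases the last expectation in (7).

1. Sample the $s$ entries of $w$ with replacement (Hoeffding's comparison).
2. Round each draw independently, without bias, to $\{-1,1\}$ (Jensen's inequality). For a safe fallback we have $v=0$ and $w_i\in[0,1]$, and we round to $\{0,1\}$ instead.
3. Lower the mean of each rounded draw from $\bar w$ to $\Delta$ (monotonicity).

The result is $\rho$, which proves the claim. By (4) and (1), the risk is at most
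$$(1-q)(\alpha+\rho)+q(\alpha-\Delta)=\alpha .$$

**Bounds on $\rho$.** In case (i), $[1-sS]_+=\mathbf 1\{S=0\}$. In case (ii), $\rho\le\Pr(S\le\alpha/2)\le e^{-s\alpha/8}$ by (3). In case (iii), use $[y]_+\le e^{\tau y-1}/\tau$ with $\tau=s\Delta/2$, and Hoeffding's lemma:
$$\rho=\frac2\Delta\,\mathbb E\Big[\frac\Delta2-S\Big]_+\le\frac{2}{e\tau\Delta}\,e^{-\tau\Delta/2+\tau^2/(2s)}=\frac4{es\Delta^2}\,e^{-s\Delta^2/8}\le e^{-s\Delta^2/8}.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

We have $1-\lambda\le q+g_1+\dots+g_K$. By exchangeability each audit has mean $\Gamma$, and $K$ is independent of the audit outcomes and has mean $c$. This proves the first statement.

**(i)** Realize the data as a uniformly random ordering of a random list $U$, and condition on $U$. The loss of $\mathcal A$ has conditional mean $\mathrm{CV}(U)$. The loss of $\mathcal A'$ has conditional mean at most $\alpha$, because the conditional law is exchangeable. By Jensen's inequality, the positive part of their difference has conditional mean at least $\operatorname{ov}(U)$. Now average over $U$.

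**(ii)** Fix a list as in Section A.1, where now $v=0$. The difference of losses is nonnegative. By (4) and (6), its mean is
$$\bar u-(1-q)\bar w=c\,\mathbb E[g\,\bar w_H]+q\bar w .$$
Since $\alpha-1/c\ge\eta\alpha/4$, the bound (3) gives
$$\rho\le\Pr(S\le1/c)\le e^{-s\eta^2\alpha/32}\le\alpha\epsilon/4 .$$
We showed above that $\bar w=r\le\alpha+\rho$. Hence $q\bar w\le\rho$ and $\bar w\le(1+\eta/4)\alpha$. A second use of (3) gives
$$\Pr\big(\bar w_H>(1+\eta/2)\alpha\big)\le e^{-s\eta^2\alpha/48}\le\alpha\epsilon/4 .$$
As $g\bar w_H\le1$, the mean difference is at most
$$(1+\eta/3)(1+\eta/2)\,\mathbb Eg+\frac{c\alpha\epsilon}4+\frac{\alpha\epsilon}4\le(1+\eta)\,\mathbb Eg+\epsilon .$$
Averaging over the list replaces $\mathbb Eg$ by $\Gamma$. $\blacksquare$

### A.3 Proof of Theorem 3

**(i)** Fix a loss and a list of $M=N+1$ points. Let $P\subseteq[M]$ contain the indices whose removal leaves a clean list, and let $m=|P|$. Generate $H$ and $U$ as in Section A.1. Use the first $n$ entries of $U$ as the training list and the last as the test point. The risk is
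$$(1-q^*)\,\mathbb E\big[L(\theta_{\mathcal A},z_I)\,\mathbf 1\{I\in P\}\big].$$

Condition on $H$. If $H$ meets $P$, then $U$ lies in a clean list, so the conditional expectation is at most $\alpha$. If $H$ misses $P$, it is at most $\Pr(I\in P\mid H)=m/(n+1)$. The second case has probability $\binom{M-m}s/\binom Ms$, which is zero when $m>n+1$. So the risk is at most $(1-q^*)(\alpha+\rho^*)=\alpha$.

**(ii)** Put $A=\alpha(n+1)$ and let $m$ attain the maximum that defines $\rho^*$. Then $m>A$. Comparing the terms for $m$ and $m+1$ gives $n+1-m\le s(m-A)$, and this also holds if $m=n+1$. Therefore
$$m-A\ge\frac{(1-\alpha)(n+1)}{s+1}\ge s. \tag{8}$$

On a training list with $x$ ones, let $\mathcal A$ return $1$ if $x=m-1$, and $\min\{1,A/(x+1)\}$ otherwise. A list $U$ with $y$ ones then has
$$\mathrm{CV}(U)=\frac m{n+1}\quad\text{if }y=m,\qquad \mathrm{CV}(U)=\min\Big\{\frac y{n+1},\alpha\Big\}\quad\text{otherwise}.$$
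Let $D$ contain $m-1$ ones. Then $D$ is clean.

Consider a uniformly random ordering of $M$ points of which $m$ are ones. The test point is a one with probability $m/M$, and in that case the data are $D$ in random order. Otherwise the loss is zero. So the risk of any rule is $m/M$ times its mean output on $D$. Every valid rule thus satisfies
$$\mathbb E\hat\theta\le\alpha M/m\quad\text{on randomly ordered data with } m-1 \text{ ones}. \tag{9}$$
This argument proves (9) for every $m\in[M]$.

By (8), every sublist $U$ of the $M$ points has at least $A$ ones. So $\mathrm{CV}(U)=\alpha$ unless $U$ contains all $m$ ones. The risk of $\theta_{\mathcal A}$ is therefore $\mathbb E\,\mathrm{CV}(U)=\alpha+\rho^*$, and its mean on $D$ is $(\alpha+\rho^*)M/m$. Together with (9), this proves (ii).

**Bounds on $\rho^*$.** Run Algorithm 1 on this example with the exact audit and $c=s$. It is valid, and on $D$ it has $\mathbb E\hat\theta=(1-q)\mathbb E\theta_{\mathcal A}$. By (ii), $q\ge q^*$, so $\rho^*\le\rho=(1-\alpha)^s$.

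For the lower bound, the interval $[\alpha+\frac{1-\alpha}{s+1},\ \alpha+\frac{1-\alpha}s]$ has length at least $1/(n+1)$. It therefore contains a point $x=m'/(n+1)$ with $m'$ an integer. Then
$$\frac{\binom{M-m'}s}{\binom Ms}=\prod_{i=1}^s\frac{n+1-m'+i}{n+1+i}\ge(1-x)^s\ge(1-\alpha)^s\Big(1-\frac1s\Big)^s\ge\frac{(1-\alpha)^s}4 .$$
Multiplying by $x-\alpha\ge(1-\alpha)/(s+1)$ finishes the proof. $\blacksquare$

### A.4 Proof of Theorem 4

Validity follows from Theorem 1 and Example 2. For the cost, take $N$ large enough that $n\ge N/2$ and $\beta\le1$. Implied constants depend only on $k$, $\alpha$ and $G^2/\sigma$.

Let $T=(Z_1,\dots,Z_n)$, and let $T'$ replace $Z_1$ by an independent copy. Write $F_T$ for the empirical cost, including $\Psi$, and $L_T$ for the empirical loss vector. Let $\mathcal M=\{\mu\ge0:\|\mu\|_1\le\kappa\}$. For $\mu\ge0$ and $a\in\mathbb R^k$, define
$$Q_T(\mu)=\min_\theta\{F_T(\theta)+\mu\cdot L_T(\theta)\},\qquad W_T(a)=\max_{\mu\in\mathcal M}\{Q_T(\mu)-\mu\cdot a\}.$$
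The minimizer $\theta_T(\mu)$ exists and is unique, by strong convexity, lower semicontinuity and completeness. Let $\mu_T(a)$ be a maximizer, chosen symmetrically in $T$. The symbols $Q$, $W$, $\theta(\mu)$ and $\mu(a)$ denote the population versions.

If $a\ge(\alpha/2)\mathbf 1$, then $\theta_0$ is strictly feasible. Strong duality therefore holds and the dual optimum is attained [21, §8.3]. Evaluating the Lagrangian at $\theta_0$ shows that an optimal multiplier satisfies $\mu\cdot a\le1$, so it lies in $\mathcal M$. For such $a$, it follows that $W(a)=V(a)$ and that $\theta_T(\mu_T(a))$ solves the empirical problem at level $a$.

We use the replace-one bound [15, 16]. If $f(\cdot,z)$ is $G'$-Lipschitz and $\vartheta_T$ is symmetric in $T$, then for an independent point $Z$,
$$\mathbb E\Big[f(\vartheta_T,Z)-\frac1n\sum_{z\in T}f(\vartheta_T,z)\Big]=\mathbb E\big[f(\vartheta_{T'},Z_1)-f(\vartheta_T,Z_1)\big]\le G'\,\mathbb E\|\vartheta_T-\vartheta_{T'}\|. \tag{10}$$

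**Step 1: stability for given multipliers.** If two $\sigma$-strongly convex functions differ by a $G'$-Lipschitz function, their minimizers are within $G'/\sigma$ of each other. Hence, for $\mu,\mu'\in\mathcal M$,
$$\|\theta_T(\mu)-\theta_{T'}(\mu')\|\le\frac G\sigma\Big(\frac{2(1+\kappa)}n+\|\mu-\mu'\|_1\Big). \tag{11}$$
For the same reason, $\theta_T(\mu)$ is continuous in $\mu$. The concave function $Q_T$ thus has the continuous supergradient $L_T(\theta_T(\mu))$, which gives its derivative along segments. By (11), the supergradients for $T$ and $T'$ at the same $\mu$ differ by at most $\beta$ in each coordinate. So $Q_T-Q_{T'}$ is $\beta$-Lipschitz on $\mathcal M$ in the norm $\|\cdot\|_1$.

First-order optimality of $\mu_T(a)$ also gives, for $\vartheta=\theta_T(\mu_T(a))$,
$$F_T(\vartheta)+\mu\cdot(L_T(\vartheta)-a)\le W_T(a)\qquad\text{for all }\mu\in\mathcal M. \tag{12}$$
The same holds for the population problem.

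**Step 2: multiplier instability is bounded by curvature.** Fix $a$. Put $\mu=\mu_T(a)$, $\mu'=\mu_{T'}(a)$ and $d(a)=\|\mu-\mu'\|_1$. By optimality of $\mu'$ and Step 1,
$$Q_T(\mu')-\mu'\cdot a\ge W_T(a)-\beta\,d(a).$$
Let $h=2k\beta$, and let $e_j$ be the $j$th basis vector. Use $\mu$ and $\mu'$ as trial multipliers at $a\pm he_j$, assigning the one with the larger $j$th coordinate to $a-he_j$. This gives
$$W_T(a+he_j)+W_T(a-he_j)-2W_T(a)\ge h|\mu_j-\mu'_j|-\beta\,d(a). \tag{13}$$
The right sides sum over $j$ to $h\,d(a)/2$.

Let $\mu^*=\mu(a^0)$ and define
$$Y_T(a)=W_T(a)-Q_T(\mu^*)+\mu^*\cdot a\ \ge 0 .$$
This function has the same second differences as $W_T$. Since $h\le b$, the Laplace density $p$ satisfies
$$p(x+h)+p(x-h)-2p(x)\le2\big(\cosh(h/b)-1\big)p(x)\le2(h/b)^2p(x).$$

Put $\bar d=\mathbb E\,d(a^0+\xi)$ and $\bar Y=\mathbb E\,Y_T(a^0+\xi)$. Sum (13) over $j$, set $a=a^0+\xi$ and take expectations. A change of variables moves each second difference onto $p$. Since $Y_T\ge0$, we obtain $h\bar d/2\le2k(h/b)^2\,\bar Y$. As $b^2=8kh$, this says
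$$\bar d\le\bar Y/2. \tag{14}$$

**Step 3: a bound in the other direction.** Fix $a$ and let $\theta^a=\theta(\mu(a))$. By definition of $Q_T$,
$$W_T(a)\le F_T(\theta^a)+\mu_T(a)\cdot\big(L_T(\theta^a)-a\big).$$
Take expectations, using the population version of (12) and symmetry in $T$:
$$\mathbb EW_T(a)\le W(a)+\mathbb E\Big[\mu_T(a)\cdot\big(L(\theta^a,Z_1)-\mathbb EL(\theta^a,Z)\big)\Big].$$
Since $\mu_{T'}(a)$ is independent of $Z_1$, we may subtract it from $\mu_T(a)$ in the last term. The losses lie in $[0,1]$, so
$$\mathbb EW_T(a)\le W(a)+\mathbb E\,d(a). \tag{15}$$

Next apply (10) to $f=\ell+\mu^*\cdot L$ and $\vartheta_T=\theta_T(\mu^*)$. With (11), this gives $\mathbb EQ_T(\mu^*)\ge Q(\mu^*)-(1+\kappa)\beta$. Put $\omega=\mathbb EW(a^0+\xi)-W(a^0)$. Since $\mathbb E\xi=0$, the last two bounds give
$$\bar Y\le\omega+\bar d+(1+\kappa)\beta .$$
As $\bar d$ is finite, combining this with (14) yields
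$$\bar d\le\omega+(1+\kappa)\beta. \tag{16}$$

**Step 4: the cost.** Let $\vartheta_T=\theta_T(\mu_T(a^0+\xi))$ and $\tau=G\,\mathbb E\|\vartheta_T-\vartheta_{T'}\|$. By (11), $\tau\le\beta+(G^2/\sigma)\bar d$. By (10), then (12) with $\mu=0$, then (15),
$$\mathbb EF(\vartheta_T)\le V(a^0)+\omega+\bar d+\tau .$$

The algorithm $\mathcal A$ returns $\vartheta_T$ unless $\|\xi\|_\infty>\alpha/2$, an event of probability at most $ke^{-\alpha/(2b)}$. On that event it returns $\theta_0$ for both $T$ and $T'$. Hence the swap audit has $\Gamma\le\tau$.

By Theorems 1(ii) and 2, the fallback probability is at most $1/N+2\tau/\alpha$. Replacing any output by $\theta_0$ raises its cost by at most $1$. With (16), we conclude that
$$\mathbb EF(\hat\theta)-V(a^0)\le\omega+\bar d+\Big(1+\frac2\alpha\Big)\tau+ke^{-\alpha/(2b)}+\frac1N=O\Big(\omega+\frac1N\Big).$$

**Step 5: bounding $\omega$.** The function $W$ is $\kappa$-Lipschitz in $\|\cdot\|_\infty$. So $\omega=O(b)=O(N^{-1/2})$, which proves (i).

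Under the hypothesis of (ii), for every $x\in\mathbb R^k$,
$$W(a^0+x)+W(a^0-x)-2W(a^0)\le(\Lambda+4\kappa/\alpha)\|x\|_2^2 .$$
This follows from the hypothesis when $\|x\|_\infty\le\alpha/2$, and from the Lipschitz bound otherwise. Since $\xi$ is symmetric and $\mathbb E\|\xi\|_2^2=2kb^2=O(1/N)$, we get $\omega=O((1+\Lambda)/N)$. This proves (ii).

Finally, $V$ is convex and takes values in $[0,1]$. Alexandrov's theorem [22, §6.4] states that a finite convex function has a second-order expansion at almost every point. At each such point, a finite $\Lambda$ exists. $\blacksquare$

### A.5 Proof of Proposition 1

**(i)** The optimal cost is $0$, attained at $\theta=1$. Let $X$ be the number of ones in $D$. Given $X$, the data are in uniformly random order, so (9) applies with $m=X+1$. Since $\hat\theta\le1$, the excess cost is at least
$$\frac12\,\mathbb E\Big[1-\frac{\alpha(N+1)}{X+1}\Big]_+ .$$
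By the central limit theorem, the event $X+1\ge\alpha(N+1)+\sqrt N$ has probability bounded away from zero for large $N$. On this event the bracket is at least $\sqrt N/(N+1)$.

**(ii)** Near $a^0$ we have $V(a)=\frac12\sum_j(1-2a_j)^2$, so Theorem 4(ii) applies. The optimum is $\theta^*=(\frac12,\frac12)$.

Condition on the trained path. Let $X_j$ be the number of calibration points whose $j$th coordinate is one. The CRC inequalities say that $\hat\theta_j\le y_j$, where $y_j=(s+1)/(4(X_j+1))$. The $y_j$ are independent, and $\mathbb Ey_j=\frac12(1-2^{-s-1})\le\frac12$. Expanding the quadratic cost around $\theta^*$ gives
$$\mathbb EF(\hat\theta)-F(\theta^*)\ge\frac12\sum_j\mathbb E(y_j-\hat\theta_j)+\frac12\,\mathbb E\|\hat\theta-\theta^*\|_2^2. \tag{17}$$

A nondecreasing path cannot meet both $\{\theta_1<\frac12<\theta_2\}$ and $\{\theta_2<\frac12<\theta_1\}$. By symmetry, suppose it misses the first set. By the central limit theorem, there are absolute constants $s_0$ and $p_0>0$ such that, for $s\ge s_0$,
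$$\Pr\Big(y_1\le\tfrac12-s^{-1/2},\ \ y_2\ge\tfrac12+s^{-1/2}\Big)\ge p_0 .$$
On this event $\hat\theta_1<\frac12$, hence $\hat\theta_2\le\frac12$, hence $y_2-\hat\theta_2\ge s^{-1/2}\ge N^{-1/2}$. The first term of (17) is then at least $p_0N^{-1/2}/2$.

For $s<s_0$, we have $y_1=\frac14$ with probability $2^{-s}$. The second term of (17) is then at least $2^{-s_0}/32$. $\blacksquare$
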